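# The Speedup of Random Binning Features: Lower Bounds and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning (RB) features approximate the Laplacian kernel with $R$ random grids. Wu, Yen, Chen and Yan (KDD 2016) state that the resulting predictor converges at rate $O(1/(\kappa R))$, where $\kappa$ is the expected inverse of the largest fraction of the data in one bin. We show that this rate is false and determine how much of the factor $\kappa$ survives. The worst-case speedup is $\kappa^{1/2}$ without regularization, $\kappa^{1/4}$ with L2 regularization, and a constant with L1 regularization. Our lower bounds hold on a hypercube, for every solver. Our upper bounds match them up to absolute constants, in every dimension, for all data with binary features and for all data in $[0,1]^d$ with bandwidth at least $\sqrt d$. They hold for arbitrary data when $\kappa$ is measured on a grid with Poisson cuts. For arbitrary data and the original $\kappa$, we prove a speedup of at least $\kappa^{1/12}$ in the unregularized and L2 cases.

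## 1. Introduction

Random features turn a kernel machine into a linear model, and their cost is governed by the number of features needed for a given accuracy. Rahimi and Recht [10] proposed two such maps, Random Fourier features and Random Binning (RB) features. For smooth losses, Yen et al. [14] showed that $R$ generic random features bring the objective within $O(1/R)$ of the kernel solution. An RB grid supplies many features at the price of one nonzero entry per sample, so one expects it to do better.

One line of work studies RB as an approximation of the kernel matrix. Chen, Cheng and Liu [5] computed its mean squared error and compared it with that of Fourier features. Kapralov et al. [7] gave matching upper and lower bounds for spectral approximation on worst-case data. Other random partitions with the same limiting kernel appear in [2, 11]. These results do not measure the benefit of spreading the data over many bins.

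Wu et al. [13] addressed that benefit directly. Their Theorem 1 states a rate of $O(1/(\kappa R))$, where $\kappa=E[1/\nu]$ and $\nu$ is the mass of the heaviest bin. The theorem was later used in an analysis of spectral clustering [12]. Its proof relies on a correlation inequality that is justified only informally. To our knowledge, the correct dependence on $\kappa$ has not been determined. We therefore ask: what is the largest speedup that a large $\kappa$ guarantees? We make three contributions.

First, we construct data on which the speedup is at most $O(\kappa^\alpha)$, where $\alpha$ depends on the regularizer.

| Regularizer | Exponent stated in [13] | Exponent $\alpha$ |
|---|---|---|
| none | 1 | $1/2$ |
| L2 | 1 | $1/4$ |
| L1 | 1 | $0$ |

In particular, Theorem 1 of [13] fails by an unbounded factor.

Second, we prove that all three exponents are attained, with no dependence on the dimension. This holds for every data set with two-valued features, however they are correlated. It also holds for real-valued data whose bounding box has diagonal comparable to the bandwidth. On arbitrary data, the same algorithm attains these exponents in $\kappa_P$, the analogue of $\kappa$ for Poisson cuts. The main tool is an inequality between the harmonic mean of $\nu$ at one bandwidth and its arithmetic mean at half that bandwidth.

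Finally, for arbitrary data and the original $\kappa$, we prove a speedup of $\kappa^{1/12}$ with L2 or no regularization. The exponent tends to $1/4$ as the range of each feature becomes small relative to the bandwidth. We do not determine the exact exponents in this last setting.

## 2. Learning with Random Binning Features

We scale the data $x_1,\dots,x_N\in\mathbb R^d$ so that the bandwidth is $1$ and the kernel is $k(x,x')=e^{-\|x-x'\|_1}$. Let $\mu$ be the empirical distribution and $\ell_j$ the range of feature $j$. Functions on the data carry the inner product and norm of $L^2(\mu)$.

### 2.1 Random Grids

An *RB grid* $\pi$ is drawn independently on each axis. We draw a width $\delta$ with density $\delta e^{-\delta}$ and place cuts at spacing $\delta$ with a uniform offset. We write $B_\pi(x)$ for the bin containing $x$. Sums over $B\in\pi$ run over the nonempty bins.

For the analysis we also use the *Poisson grid of rate $t$*, whose cuts on each axis form a Poisson process of rate $t$. It is called a Mondrian grid in [11]. We need two elementary facts.

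**(G1)** In an RB grid, the $2d$ distances from a fixed point to the faces of its bin are independent standard exponentials. Indeed, the two distances $(a,b)$ on one axis have density $\delta e^{-\delta}/\delta=e^{-a-b}$. The Poisson grid of rate $1$ has the same property, as does the Mondrian process [9]. Consequently, a finite set lies in a single bin with probability $e^{-s}$, where $s$ is the sum of its coordinate ranges.

**(G2)** On each axis, the cuts of RB grids with width in $[a,b]$ have constant intensity $\int_a^b e^{-\delta}d\delta$. In particular, an interval $I$ contains $|I|$ cuts in expectation.

**Definition 1.** Let $\nu(\pi)=\max_{B\in\pi}\mu(B)$. As in [13], let $\kappa=E[1/\nu]$ for the RB grid. Let $\kappa_P=E[1/\nu]$ for the Poisson grid of rate $1$.

If every feature takes at most two values, (G1) shows that both grids induce the same random partition of the data. In that case $\kappa_P=\kappa$.

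### 2.2 Objectives and Convergence

**Assumption 1.** The loss is nonnegative and $\beta$-smooth:
$$L(z',y)\le L(z,y)+L'(z,y)(z'-z)+\tfrac\beta2(z'-z)^2 .$$

Write $\mathcal L(f)=\frac1N\sum_i L(f(x_i),y_i)$. A *reference solution* $w$ assigns a weight to each bin of each grid, with
$$f_w(x)=E\,w(\pi,B_\pi(x)),\qquad \|w\|_p^p=E\sum_{B\in\pi}|w(\pi,B)|^p<\infty\quad(p=1,2).$$
Given independent RB grids $\pi_1,\dots,\pi_R$, a *finite solution* $v$ has
$$f_v(x)=\frac1R\sum_{r}v(r,B_{\pi_r}(x)),\qquad \|v\|_p^p=\frac1R\sum_r\sum_{B\in\pi_r}|v(r,B)|^p .$$
For both kinds of solution, the objective is $F=\mathcal L+\Omega$, where the regularizer $\Omega$ is $0$, $\frac\lambda2\|\cdot\|_2^2$ or $\lambda\|\cdot\|_1$. The L1 objective is that of [13]. The L2 objective is the usual one for features scaled by $1/\sqrt R$, whose limit is the exact kernel machine. We study
$$\operatorname{gap}_R(w)=E\Big[\inf_v F(v)\Big]-F(w).$$
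In this notation, Theorem 1 of [13] states that for $R>c$,
$$\operatorname{gap}_R(w)\le\frac{\beta\|w\|_2^2}{\kappa(R-c)},\qquad c=\left\lceil\frac{2\kappa(F(0)-F(w))}{\beta\|w\|_2^2}\right\rceil. \tag{1}$$
Its proof is written for L1, and the L2 case is said to be similar.

We will use the operators
$$K_\pi g(x)=\int_{B_\pi(x)}g\,d\mu,\qquad Kg(x)=E K_\pi g(x)=\int k(x,x')g(x')\,d\mu(x').$$
For a function $g$, put $w_g(\pi,B)=\int_B g\,d\mu$. Then
$$f_{w_g}=Kg,\qquad \langle g,f_w\rangle=\langle w_g,w\rangle,\qquad \|w_g\|_2^2=\langle g,Kg\rangle. \tag{2}$$

## 3. Lower Bounds on the Convergence of Random Binning

In our construction, one feature determines the label and is rarely cut. The remaining features make $\kappa$ large. From here on, $\alpha$ is the exponent in the table of Section 1.

**Theorem 1.** *Let $n\ge1$, $\lambda>0$ and $R\ge\max\{e^{\sqrt n},1/(2\lambda)\}$. For each of the three regularizers there is a data set with $n+1$ two-valued features and $\frac12e^{\sqrt n/2}\le\kappa\le2e^{\sqrt n/2}$ with the following property. For the square loss $\frac12(z-y)^2$, a nonzero minimizer $w$ of $F$ satisfies*
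$$\operatorname{gap}_R(w)\ge\frac{\|w\|_2^2}{80\,\kappa^\alpha R}.$$

*Proof.* Take the $2^{n+1}$ vertices of a box with axes $0,1,\dots,n$. Choose its sides so that a grid separates the two values on axis $0$ with probability $\epsilon\le1/2$, and those on each other axis with probability $q=1/(2\sqrt n)$. Let the label $y=\pm1$ record the value of feature $0$.

Let $\xi$ indicate that axis $0$ is separated, and let $S\sim\mathrm{Bin}(n,q)$ count the other separated axes. Every nonempty bin has mass $\nu=2^{-\xi-S}$. Hence $\kappa=(1+\epsilon)(1+q)^n$, which lies in the stated range. Moreover,
$$K_\pi y=Zy,\qquad Z=\xi\,2^{-S-1}.$$
Put
$$m_1=E\,2^{-S}=(1-q/2)^n,\qquad m_2=E\,4^{-S}=(1-3q/4)^n,\qquad \theta=EZ=\epsilon m_1/2 .$$
Since $q\le1/2$, we have $(1+q)(1-q/2)^2\ge1-q^2$. Bernoulli's inequality also gives
$$(1+q)\Big(\frac{1-3q/4}{1-q/2}\Big)^4\ge(1+q)\frac{1-3q/2}{1-q/2}=1-\frac{3q^2}{2-q}\ge1-2q^2 .$$
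Taking $n$-th powers and using $nq^2=1/4$, we obtain
$$\kappa m_1^2\ge\tfrac34,\qquad \kappa(m_2/m_1)^4\ge\tfrac12. \tag{3}$$

*No regularizer.* Let $\epsilon=1/(2R)$ and $w=w_y/\theta$. By (2), $f_w=y$ and $\|w\|_2^2=1/\theta=4R/m_1$. With probability at least $1/2$, none of the $R$ grids separates axis $0$. Every $f_v$ is then orthogonal to $y$ and has loss at least $1/2$. Thus
$$\operatorname{gap}_R(w)\ge\frac14=\frac{m_1\|w\|_2^2}{16R}, \tag{4}$$
and (3) gives the claim.

*L2 regularizer.* Again let $\epsilon=1/(2R)$. Ridge regression with kernel operator $K$ has optimal value $\frac\lambda2\langle y,(K+\lambda)^{-1}y\rangle$. Here this equals $\lambda/(2(\theta+\lambda))$. It is attained at $w=w_y/(\theta+\lambda)$, for which $\|w\|_2^2=\theta/(\theta+\lambda)^2$.

The finite problem has kernel operator $\frac1R\sum_rK_{\pi_r}$. Its value is therefore $\lambda/(2(\bar Z+\lambda))$, where $\bar Z$ is the average of $R$ independent copies of $Z$. Since $E\bar Z=\theta$,
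$$\operatorname{gap}_R(w)=\frac\lambda2E\Big[\frac1{\bar Z+\lambda}-\frac1{\theta+\lambda}\Big]=\frac{\|w\|_2^2}{2\theta}\,E\Big[\frac{\lambda}{\bar Z+\lambda}(\bar Z-\theta)^2\Big]. \tag{5}$$
With probability $R\epsilon(1-\epsilon)^{R-1}\ge1/4$, exactly one grid separates axis $0$. On this event $\bar Z=2^{-S}/(2R)\le\lambda$, where $S$ belongs to that grid. The conditional mean of $(\bar Z-\theta)^2$ is
$$\frac{m_2-\frac34m_1^2}{4R^2}\ge\frac{m_2}{16R^2}.$$
Therefore
$$\operatorname{gap}_R(w)\ge\|w\|_2^2\cdot\frac{2R}{m_1}\cdot\frac14\cdot\frac12\cdot\frac{m_2}{16R^2}=\frac{m_2}{m_1}\cdot\frac{\|w\|_2^2}{64R}.$$
The claim follows from (3), because $64\cdot2^{1/4}<80$.

*L1 regularizer.* Scaling the labels, the weights and $\lambda$ by a common factor multiplies both sides of the claim by the square of that factor. We may therefore take $\lambda=1/4$.

Call a grid *good* if $\xi=1$ and $S=0$. Choose $\epsilon$ so that this has probability $1/(2R)$. Then $\epsilon\le1/2$, because $(1-q)^{-n}\le e^{\sqrt n}\le R$.

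Every bin satisfies $|\int_By\,d\mu|\le1/2$. For any finite or reference solution with predictor $f$, the number $s=\langle y,f\rangle$ is thus at most half the L1 norm in absolute value. Hence
$$F\ge\tfrac12(1-s)^2+\tfrac12|s|\ge\tfrac38 .$$
Let $w=\pm R$ on the two bins of each good grid, with the sign of the label, and let $w=0$ elsewhere. Then $f_w=y/2$, $\|w\|_1=1$ and $F(w)=3/8$. So $w$ is a minimizer, and $\|w\|_2^2=R$.

With probability at least $1/2$, none of the $R$ grids is good. All their bins then satisfy $|\int_By\,d\mu|\le1/4$, so $F(v)\ge\frac12(1-s)^2+|s|\ge\frac12$. Consequently $\operatorname{gap}_R(w)\ge1/16=\|w\|_2^2/(16R)$. ∎

Note that the offset $c$ does not rescue (1). In the three cases it equals $\lceil\kappa\theta\rceil$, $\lceil\kappa(\theta+\lambda)\rceil$ and $\lceil\kappa/(4R)\rceil$, so it stays bounded as $R$ grows. For $R\ge2c$, inequality (1) would force $\kappa^{1-\alpha}\le160$, which is false for large $n$. The violation can also be polynomial in $N$. Indeed, (4) holds for $q=1/2$ as well, and then $\kappa m_1\ge(9/8)^n$.

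The example locates the faulty step in [13]. Without regularization, the squared norm of the block gradient at the zero predictor is $\sum_B(\int_By\,d\mu)^2=Z=\xi\nu$. The proof in [13] uses $E[Z/\nu]\ge E[1/\nu]\,E[Z]$. Here the left side is $\epsilon$, while the right side is $\epsilon\kappa m_1/2$.

Note also that in the L2 case the data need not depend on $R$. Fix $\epsilon=1/2$. Then $\bar Z\le1/2$ and $\operatorname{Var}Z\ge\frac12EZ^2$, so (5) gives, for every $R$ and $\lambda$,
$$\operatorname{gap}_R(w)\ge\frac{\lambda}{1+2\lambda}\cdot\frac{m_2}{4m_1}\cdot\frac{\|w\|_2^2}{R}.$$

For other kernels admitted in [13], even the unregularized speedup can vanish. Consider the product kernel with factor $e^{-\sqrt{|t|}}$, whose widths satisfy $E[1/\delta]=\infty$. Keep axis $0$, with $\epsilon=1/(2R)$, and replace the other axes by a single axis with values $1/m,2/m,\dots,1$. Then $\kappa\ge E[1/(\delta+1/m)]\to\infty$ as $m\to\infty$. Put weights $\pm2eR$ on the grids that separate axis $0$ and leave $[0,1]$ uncut on the other axis. This represents $y$ with $\|w\|_2^2=4eR$, while the gap remains at least $1/4$. The positive results below thus depend on the choice of kernel.

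## 4. Matching Rates of Convergence

We now show that the hypercube is a worst case.

**Theorem 2.** *Under Assumption 1, for every data set, each of the three regularizers, every reference solution $w$ and every $R\ge1$,*
$$\operatorname{gap}_R(w)\le\frac{\beta\|w\|_2^2}{2\,\kappa_P^{\alpha}R}.$$
*Moreover, $\kappa\le\kappa_P\prod_{j\in J}(1+\ell_j^2)$, where $J$ is the set of features that take more than two values.*

The algorithm in Theorem 2 uses ordinary RB grids. We first bound the gap by a variance, and then bound that variance by $\kappa_P$.

### 4.1 Variance of the Sampled Predictor

Define $V(w)=E\sum_{B\in\pi}\mu(B)\,w(\pi,B)^2$. The first lemma is Maurey's sampling argument (see [3]).

**Lemma 1.** *If $f_{w'}=f_w$ and $\Omega(w')\le\Omega(w)$, then $\operatorname{gap}_R(w)\le\beta V(w')/(2R)$.*

*Proof.* Take $v(r,B)=w'(\pi_r,B)$. Then $E\,\Omega(v)=\Omega(w')$ and $Ef_v=f_w$. By independence, $E\|f_v-f_w\|^2\le V(w')/R$. Apply Assumption 1 at $f_w$, where the linear term has mean zero. ∎

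The three exponents arise because each regularizer leaves a different amount of freedom in choosing $w'$. Let $\bar\nu_t=E\nu$ for the Poisson grid of rate $t$, and let
$$\rho=\max_{i}\int e^{-\|x-x_i\|_1/2}\,d\mu(x).$$

**Lemma 2.** *Let $w$ be a reference solution.*

*(a) There is $w'$ with $f_{w'}=f_w$ and $V(w')\le\bar\nu_1\|w\|_2^2$.*

*(b) There is $w'$ with $f_{w'}=f_w$, $\|w'\|_2\le\|w\|_2$ and $V(w')\le\rho\|w\|_2^2$.*

Part (a) uses Harris's inequality [6]: if $X$ is a nonincreasing and $Y$ a nondecreasing function of finitely many independent bits, then $E[XY]\le E[X]E[Y]$. Part (b) uses three-point collision probabilities and the kernel $\sqrt k$. Both are familiar from the variance analysis of hashing-based density estimators [4, 1].

*Proof.* (a) Let $P_\pi$ be the orthogonal projection that averages a function over each bin, and let $P=EP_\pi$. The value $Pu(x)$ depends only on the law of the bin containing $x$. By (G1), the RB grid and the Poisson grid of rate $1$ therefore have the same $P$. They also have the same $K$.

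Call the interval between two consecutive values of a feature a *gap*. On the data, the Poisson grid is determined by independent bits that record which gaps are cut. Cutting a gap refines the partition, so it cannot increase $\nu$ or decrease $\|P_\pi u\|$. Taking expectations over the Poisson grid and applying Harris's inequality gives
$$\langle u,Ku\rangle=E\sum_B\Big(\int_Bu\,d\mu\Big)^2\le E\big[\nu\|P_\pi u\|^2\big]\le\bar\nu_1\langle u,Pu\rangle. \tag{6}$$
All gaps are cut with positive probability, so $P$ is invertible. Let $u=P^{-1}f_w$, and let $w'(\pi,B)$ be the average of $u$ over $B$. Then $f_{w'}=Pu=f_w$ and $V(w')=\langle u,Pu\rangle$. By (2) and (6),
$$V(w')=\langle u,f_w\rangle\le\|w\|_2\sqrt{\langle u,Ku\rangle}\le\|w\|_2\sqrt{\bar\nu_1V(w')},$$
which proves (a).

(b) Let $w'=w_g$ be the orthogonal projection of $w$ onto the subspace $\{w_u:u\in L^2(\mu)\}$. By (2), it has the same predictor as $w$, and $\langle g,Kg\rangle=\|w'\|_2^2\le\|w\|_2^2$.

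Put $h=\sqrt k$. The range of three real numbers is half the sum of their pairwise distances. By (G1), three points $x,z,z'$ thus share a bin with probability $h(x,z)h(x,z')h(z,z')$. Hence
$$V(w_g)=\iint g(z)g(z')\,h_2(z,z')\,h(z,z')\,d\mu(z)\,d\mu(z'),$$
where $h_2(z,z')=\int h(z,x)h(x,z')\,d\mu(x)$.

The operator $G$ with kernel $h$ is positive semidefinite, since $h$ is a Laplacian kernel. Its norm is at most its largest row sum, which is $\rho$. So $\rho h-h_2$, the kernel of $\rho G-G^2$, is positive semidefinite on the data. By the Schur product theorem, so is $(\rho h-h_2)h=\rho k-h_2h$. Therefore $V(w_g)\le\rho\langle g,Kg\rangle$. ∎

### 4.2 The Heaviest Bin

Jensen's inequality gives $\bar\nu_1\ge1/\kappa_P$, but we need a bound in the opposite direction. Doubling the rate of the cuts provides one.

**Lemma 3.** *For every data set, $\rho^4\le\bar\nu_{1/2}^{\,4}\le\bar\nu_1^{\,2}\le\bar\nu_2\le1/\kappa_P$.*

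*Proof.* The integral in the definition of $\rho$ is the expected mass of the bin containing $x_i$ at rate $1/2$. Hence $\rho\le\bar\nu_{1/2}$.

Next, let $B$ and $B'$ be the heaviest bins of two independent Poisson grids of rate $t$, with ties broken by a fixed rule. The union of their cuts is a Poisson grid of rate $2t$, and $B\cap B'$ lies in one of its bins. So
$$\bar\nu_{2t}\ge E\,\mu(B\cap B')=\int\Pr(x\in B)^2\,d\mu(x)\ge\bar\nu_t^{\,2}.$$
This gives the second and third inequalities.

For the last one, write $\mathsf H[X]=1/E[1/X]$ for the harmonic mean of a positive variable. By Cauchy–Schwarz, $\mathsf H[X]=\min\{E[\omega^2X]:E\omega=1\}$. Thus $\mathsf H$ is monotone and concave in $X$.

Fix the state of every gap but one. At rate $1$, that gap is uncut with some probability $p$. At rate $2$, it is uncut with probability $p^2$. Let $\nu=a$ if it is uncut and $\nu=b$ if it is cut. A cut splits each bin into at most two parts, so $a/2\le b\le a$. The harmonic mean at rate $1$ is
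$$\frac1{p/a+(1-p)/b}=\tilde p\,a+(1-\tilde p)\,b,\qquad \tilde p=\frac{p}{p+(1-p)a/b}\ge\frac p{2-p}\ge p^2 .$$
It is therefore at least the arithmetic mean at rate $2$.

Number the gaps $1,\dots,m$. Let subscripts indicate the gaps averaged over, with $\mathsf H$ taken at rate $1$ and $E'$ at rate $2$. The one-gap inequality and concavity give
$$\mathsf H_{1,\dots,m}\,\nu=\mathsf H_{2,\dots,m}\mathsf H_1\nu\ \ge\ \mathsf H_{2,\dots,m}E'_1\nu\ \ge\ E'_1\mathsf H_{2,\dots,m}\,\nu .$$
Repeating this for gaps $2,\dots,m$ yields $1/\kappa_P\ge\bar\nu_2$. ∎

*Proof of Theorem 2.* Apply Lemma 1. Without regularization, use Lemma 2(a) and $\bar\nu_1\le\kappa_P^{-1/2}$. For L2, use Lemma 2(b) and $\rho\le\kappa_P^{-1/4}$. For L1, take $w'=w$ and use $V(w)\le\|w\|_2^2$.

To compare $\kappa$ with $\kappa_P$, we replace RB cuts by Poisson cuts one axis at a time. On an axis outside $J$, this does not change the law of the partition. On an axis $j\in J$, fix the cuts on all other axes. Let $I$ be the interval of length $\ell=\ell_j$ spanned by feature $j$, and regard $W=1/\nu$ as a function of the cuts in $I$.

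Let $W_0$ be the value of $W$ with no cut, and let $W_0+\gamma(t)$ be its value with a single cut at $t$. With $m$ cuts, we have $W_0\le W\le(m+1)W_0$. An RB grid of width greater than $\ell$ has at most one cut in $I$. Applying (G2) separately to widths above and below $\ell$ gives
$$E_{\rm RB}W\le W_0+e^{-\ell}\int_I\gamma(t)\,dt+\ell(1-e^{-\ell})W_0 .$$
For Poisson cuts, the configurations with exactly one cut already give $E_PW\ge W_0+e^{-\ell}\int_I\gamma(t)\,dt$. Hence $E_{\rm RB}W\le(1+\ell^2)E_PW$. Averaging over the other axes and repeating for each $j\in J$ completes the proof. ∎

For two-valued features, Theorems 1 and 2 match within a factor of $40$. For data in $[0,1]^d$ with bandwidth at least $\sqrt d$, we have $\kappa\le e\kappa_P$. The boxes of Theorem 1 belong to this class when $R$ is large, so the three exponents are exact there too.

Note that (6) is a valid replacement for the correlation step of [13]. For two-valued features and no regularizer, it recovers the rate of [13] with $1/E[\nu]$ in place of $E[1/\nu]$.

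## 5. Features of Arbitrary Range

The comparison between $\kappa$ and $\kappa_P$ weakens when many real-valued features have a large range. In this section we work with the RB grid directly.

**Theorem 3.** *Let $\ell=\max_j\ell_j$, and let $\Delta$ be the Euclidean diameter of the data. Under Assumption 1, with L2 or no regularization, every $w$ and $R\ge1$ satisfy*
$$\operatorname{gap}_R(w)\le\frac{\beta\|w\|_2^2}{2R}\,\min\Big\{\kappa^{-1/12},\ \ \kappa^{-1/(4+32\ell)},\ \ e^{4\Delta^2}\kappa^{-1/4},\ \ 5^d\kappa^{-1}\Big\}.$$

The proof rests on a one-dimensional inequality. For a finitely supported nonnegative measure $\eta$ on $\mathbb R$, let $M$ be the mass of its heaviest bin in an RB grid. Put $H(\eta)=\mathsf H[M]$, with $H(0)=0$.

**Lemma 4.** *We have $H(\eta)\ge\int\phi\,d\eta$ for each of the functions*
$$\phi(x)=\tfrac15e^{-|x|/2}\qquad\text{and}\qquad\phi(x)=\exp\big(-2|x|-\min\{16x^2,4|x|\}\big).$$

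*Proof.* An interval $I$ containing $m$ cuts satisfies $\eta(I)/M\le1+m$. By (G2),
$$\eta(I)\le(1+|I|)\,H(\eta). \tag{7}$$
Take $I=[-r,r]$ and integrate against $\frac12e^{-r/2}dr$. This proves the claim for the first function.

For the second, we begin with a ranking argument that is standard in the study of guessing (cf. [8]). Number all bins $0,1,2,\dots$ by their distance from the origin. Let $a_i$ be their masses, $A$ the total mass, and $i(x)$ the number of the bin containing $x$. Then
$$A^2=\sum_ia_i\Big(a_i+2\sum_{j<i}a_j\Big)\le M\int(1+2i(x))\,d\eta(x).$$
For $x>0$, the number $i(x)$ is at most the number of cuts in $[-x,x]$. It is smaller by at least one when $[-x,0]$ contains a cut and $[0,x]$ does not. By (G1) and (G2),
$$E\,i(x)\le2x-e^{-x}(1-e^{-x})\le2x-xe^{-3x/2}\le x+\tfrac32x^2 .$$
The case $x<0$ is symmetric. With $C=\int(1+2|x|+3x^2)\,d\eta$, we obtain
$$H(\eta)\ge A^2/C\ge2A-C=\int(1-2|x|-3x^2)\,d\eta. \tag{8}$$
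If $|x|\le1/4$, then $s=2|x|+3x^2\le\frac{11}4|x|\le\frac{11}{16}$, and
$$-\log(1-s)\le s+\frac{s^2}{2(1-s)}\le s+\tfrac85s^2\le2|x|+16x^2 .$$
So (8) proves the claim for the restriction of $\eta$ to $[-1/4,1/4]$.

Now add the remaining atoms in order of their distance from the origin. Suppose an atom of mass $a$ at distance $r$ changes the total mass from $A_0$ to $A_1$, and changes $H$ from $H_0$ to $H_1$. It suffices to show $H_1-H_0\ge ae^{-6r}$. This is immediate if $A_0=0$.

Otherwise, observe that adding the atom never decreases $M$. With probability $e^{-2r}$, the interval $[-r,r]$ is uncut and $M$ changes from $A_0$ to $A_1$. Hence
$$\frac1{H_0}-\frac1{H_1}\ge e^{-2r}\frac{a}{A_0A_1}.$$
Multiplying by $H_0H_1$ and applying (7) twice gives $H_1-H_0\ge ae^{-2r}(1+2r)^{-2}\ge ae^{-6r}$. ∎

*Proof of Theorem 3.* For either function $\phi$ and every $z\in\mathbb R^d$, we claim that
$$\frac1\kappa=\mathsf H[\nu]\ge\int\prod_{j=1}^d\phi(x_j-z_j)\,d\mu(x). \tag{9}$$
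Here $x_j$ and $z_j$ denote coordinates. We prove the inequality for all nonzero finitely supported measures by induction on $d$. The case $d=1$ is Lemma 4, since the law of the grid is translation invariant.

For $d>1$, fix the cuts on axes $2,\dots,d$. Apply Lemma 4 to the part of $\mu$ lying over each bin $Q$ of those axes. The harmonic mean of $\nu$ over axis $1$ is then at least
$$\max_Q\int_{\mathbb R\times Q}\phi(x_1-z_1)\,d\mu(x).$$
This is the heaviest bin mass of a measure on $\mathbb R^{d-1}$, so the induction hypothesis gives (9).

Now let $z$ be the data point that attains $\rho$. The first function gives $\rho\le5^d/\kappa$. For the second, the product in (9) is at least $e^{-t\|x-z\|_1}$ on the data, both for $t=6$ and for $t=2+16\ell$. Jensen's inequality then gives $\rho^{2t}\le1/\kappa$. The product is also at least $e^{-16\Delta^2}e^{-2\|x-z\|_1}$, which gives $\rho^4\le e^{16\Delta^2}/\kappa$. Lemmas 1 and 2(b) complete the proof. ∎

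The last term of Theorem 3 shows that, for these two regularizers, the rate of [13] is correct up to a factor depending only on $d$. Their loss of exponent is thus a high-dimensional effect. The third term shows that the L2 exponent is exactly $1/4$ on data of bounded Euclidean diameter, a class that contains the boxes of Theorem 1.

## 6. Conclusions

Random Binning does not converge at rate $O(1/(\kappa R))$ in general. For the Laplacian kernel, its worst-case rates are $\Theta(1/(\kappa^{1/2}R))$ without regularization, $\Theta(1/(\kappa^{1/4}R))$ with L2 regularization, and $\Theta(1/R)$ with L1 regularization. These rates are exact for two-valued features, for data in a box of bounded diagonal, and for arbitrary data with $\kappa_P$ in place of $\kappa$.

For arbitrary data and the original $\kappa$, the L1 exponent is $0$, the L2 exponent lies in $[1/12,1/4]$, and the unregularized exponent lies in $[1/12,1/2]$. Closing these two intervals remains open. Our results concern worst-case guarantees, and do not bear on the experiments or the parallelization analysis of [13].
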